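\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\essinf}{\operatornamewithlimits{ess\,inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\vps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{On the semimartingale property of primal and dual dynamic value functions in markets with continuous filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal investment with a bounded endowment in an incomplete market with continuous filtration, for a strictly concave $C^1$ utility on the whole real line. We assume the Inada conditions, reasonable asymptotic elasticity and the existence of an equivalent martingale measure with finite generalized entropy. We prove that the primal value function, its inverse and the dual value function transform continuous semimartingales with values in their domains into semimartingales. For the two value functions we obtain It\^o--Ventzel formulas in which the second order terms are replaced by an increasing process. It follows that the dual value process, which in general is neither a submartingale nor a supermartingale, is a semimartingale for every value of the dual variable, and that the utility indifference price of a bounded claim is a semimartingale.
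\end{abstract}

\section{Introduction}

Let $(\Omega,\F,P)$ be a probability space with a filtration $(\F_t,t\in[0,T])$ satisfying the usual conditions, where $T<\infty$, $\F=\F_T$ and $\F_0$ is trivial. The filtration is assumed continuous, that is, every local martingale is continuous. Discounted asset prices form a continuous $\R^d$-valued semimartingale $S$, and ${\cal M}^e$ is the set of its equivalent local martingale measures.

The utility function $U:\R\to\R$ is increasing, strictly concave and continuously differentiable, with
$$
U'(\infty)=0,\quad U'(-\infty)=\infty,\quad
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,\quad \liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1 .
$$
Its conjugate is $\wt U(y)=\sup_x(U(x)-xy)$. Besides these conditions we use only the following one, which is in force throughout.

\medskip
{\bf Assumption 1.} There is $Q\in{\cal M}^e$ with $E\wt U(dQ/dP)<\infty$.
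\medskip

We fix such a measure $Q$ and denote its density process by $\rho$. Then $S=S_0+M+\int d\la M\ra\lambda$, where $M$ is a local martingale and $\lambda$ is $M$-integrable, and
\begin{equation}\label{rho}
d\la\rho,M\ra=-\rho\,d\la\lambda\cdot M,M\ra .
\end{equation}

Let $H$ be a bounded random variable, the endowment, and put $\wt U_H(y)=\wt U(y)+yH$. A strategy $\pi$ is admissible if the stochastic integral $\pi\cdot S$ is bounded from below by a constant. Let $\Pi_t$ be the set of admissible strategies vanishing on $[0,t]$, and let ${\cal Z}_t$ be the set of ratios $\rho'_T/\rho'_t$, where $\rho'$ is the density process of a measure in ${\cal M}^e$. The dynamic value functions are
\begin{align*}
V(t,x)&=\esssup_{\pi\in\Pi_t}E\big[U(x+(\pi\cdot S)_T+H)\mid\F_t\big],\quad x\in\R,\\
\wt V(t,y)&=\essinf_{\zeta\in{\cal Z}_t}E\big[\wt U_H(y\zeta)\mid\F_t\big],\quad y>0 .
\end{align*}
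A prime on a random field denotes the derivative in the space variable.

Mania and Tevzadze \cite[Section 3]{MT16} compare the decomposition terms of $V(\cdot,x)$ and $\wt V(\cdot,y)$ for $H=0$. The first process is a supermartingale, so it has a decomposition. The second is said there to be a submartingale. However, that property belongs to $\wt V(t,y\rho_t)$. For a constant $y$ the process $\wt V(\cdot,y)$ is a submartingale only if $P\in{\cal M}^e$, and it need not be a supermartingale either (Section 6). This leads to the question studied here: {\it is the dual value process a semimartingale at all?} More generally, do $V$ and $\wt V$ transform semimartingales into semimartingales?

Under additional smoothness the It\^o--Ventzel formula \cite{K} gives a positive answer. Thus Theorem 2 of \cite{MT16} assumes that $V$ is twice continuously differentiable and that $V'$ and $\wt V'$ are themselves families of semimartingales. El Karoui and Mrad \cite{EM} obtain the dynamics of the conjugate of a progressive utility under regularity conditions of the same kind. But value functions need not have second derivatives (see \cite{KS}), and here even $U$ need not have one. The versions of the It\^o--Ventzel formula with less smoothness do not settle the question. Krylov's formula \cite{Kr} holds after integration against a test function in the space variable. The formula of Fie\ss inger and Stadje \cite{FS} for $C^1$ fields requires a Lipschitz type condition on the martingale coefficient and yields a weak Dirichlet process. Concavity together with the supermartingale property is also insufficient (see the Remark in Section 5).

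We show that no smoothness beyond the standing assumptions is needed. By Theorem 1, for a continuous adapted process $\xi$,
$$
V(t,\xi_t)\ \text{is a semimartingale}\iff \xi\ \text{is a semimartingale},
$$
and $\wt V(t,Y_t)$ is a semimartingale for every strictly positive continuous semimartingale $Y$. Theorem 2 gives the decompositions. The martingale parts and the cross variation terms have the same form as in the smooth case, and the derivatives which enter the latter are shown to exist. The second order terms are replaced by an increasing process, obtained as a limit of sums of local times. We do not claim that this process is absolutely continuous.

In particular, the relations of \cite{MT16} between the martingale coefficients of the primal and dual value processes hold for every $y>0$ without the regularity assumed there (Corollary 1). Another consequence is that the dynamic indifference price of a bounded claim is a semimartingale (Corollary 2). For exponential utility, where the dependence on wealth factors out, this is contained in the work of Mania and Schweizer \cite{MS}.

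As in \cite{EM,MT15,MT16}, we describe $V$ by means of optimal wealth processes and optimal densities, but we never differentiate or invert their flows. In Section 2 we show that these processes form ordered families which cover the graph of $V'$. Section 3 contains the main estimate. It bounds the cross variation term for finitely many ordered martingales, uniformly in their number and sublinearly in the drift of $\xi$. The sublinearity is what allows us to treat the inverse of $V$. In Section 4 we derive a change of variables formula for convex fields, and in Sections 5 and 6 we apply it to the investment problem. For standard facts of stochastic calculus we refer to \cite{P}.

\section{Optimal solutions of the conditional problems}

We use the following result of Owen and \v Zitkovi\'c \cite[Theorems 1.8, 1.9 and the proof of Theorem 1.8]{OZ}, which extends those of Schachermayer \cite{S1,S3}. We apply it to the price process $S-S^\tau$, where $\tau\le T$ is a stopping time, and to the endowment $x+H$.

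\medskip
{\it There are a wealth process $X=X^{\tau,x}=x+\pi\cdot(S-S^\tau)$ and a strictly positive martingale $Z=Z^{\tau,x}$ such that
\begin{equation}\label{foc}
Z_T=U'(X_T+H),\qquad E\wt U(Z_T)<\infty,
\end{equation}
$Z(S-S^\tau)$ is a local martingale, $ZX$ is a martingale and $\rho X$ is a supermartingale. Moreover, $EU(X_T+H)$ is the supremum of the expected utility over admissible strategies vanishing on $[0,\tau]$.}
\medskip

Reasonable asymptotic elasticity implies that $E\wt U(cZ_T)$ and $E\wt U(c\rho_T)$ are finite for all $c>0$ (see \cite{S1,OZ}). We put $J_t=J^{\tau,x}_t=E[U(X_T+H)|\F_t]$.

For fixed $t$ it follows from the definitions that $V(t,\cdot)$ is concave and nondecreasing, that $\wt V(t,\cdot)$ is convex, and that
\begin{equation}\label{weak}
U(x-\|H\|_\infty)\le V(t,x)\le\wt V(t,y)+xy<\infty .
\end{equation}
We take versions which are continuous in the space variable.

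\medskip
{\bf Lemma 1.} For fixed $t$, almost surely $\wt V(t,y)=\sup_x(V(t,x)-xy)$ for all $y>0$. On $\{\tau\le t\}$ we have a.s.
\begin{equation}\label{along}
V(t,X_t)=J_t,\qquad \wt V(t,Z_t)=J_t-Z_tX_t .
\end{equation}

{\it Proof.} Put $V^*(t,y)=\sup_x(V(t,x)-xy)$, so that $V^*\le\wt V$. Let $X^n$ be a maximizing sequence of admissible wealth processes starting from $x$ at $\tau$. Then
$$
E[U(X^n_T+H)|\F_t]\le V(t,X^n_t).
$$
Indeed, for rational $q$ the strategy of $X^n$ restricted to $(t,T]\times\{X^n_t\le q\}$ belongs to $\Pi_t$, and we let $q\downarrow X^n_t$. Since $ZX^n$ is a supermartingale, the random variable
$$
E[\wt U_H(Z_T)|\F_t]-E[U(X^n_T+H)|\F_t]+Z_tX^n_t
$$
is nonnegative. By (\ref{foc}) its mean is at most $EU(X_T+H)-EU(X^n_T+H)$, which tends to zero. Hence
$$
V^*(t,Z_t)\ge E[\wt U_H(Z_T)|\F_t]=J_t-Z_tX_t .
$$
On $\{\tau\le t\}$ the ratio $Z_T/Z_t$ coincides with an element of ${\cal Z}_t$, as one sees by pasting with $\rho$. Using regular conditional distributions and continuity in $y$, we get on this set
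$$
V^*(t,cZ_t)\le\wt V(t,cZ_t)\le E[\wt U_H(cZ_T)|\F_t],\qquad c>0,
$$
with equality at $c=1$. The right-hand side is finite, convex and differentiable in $c$, with derivative $-E[Z_TX_T|\F_t]=-Z_tX_t$ at $c=1$. So the convex function $V^*(t,\cdot)$ has the derivative $-X_t$ at $Z_t$. This means that $V(t,X_t)=V^*(t,Z_t)+X_tZ_t$, which proves (\ref{along}).

Taking $\tau=t$ we get $V(t,x)=\inf_y(\wt V(t,y)+xy)$ for rational $x$, hence for all $x$. Therefore $\wt V=V^*$. \qed

\medskip
{\bf Proposition 1.} The fields $V$ and $\wt V$ have jointly continuous versions, which are conjugate for all $t$. For these versions the following holds almost surely.

i) The equalities (\ref{along}) hold for all $t\in[\tau,T]$. In particular, $Z_t$ is a supergradient of $V(t,\cdot)$ at $X_t$.

ii) If $x<x'$ and $t\in[\tau,T]$, the differences $X^{\tau,x'}_t-X^{\tau,x}_t$ and $Z^{\tau,x}_t-Z^{\tau,x'}_t$ are either both strictly positive or both zero.

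iii) $V(t,\cdot)$ is strictly concave for all $t$.

{\it Proof.} Let $s\le t$, $X=X^{s,x}$ and $Z=Z^{s,x}$. Take conditional expectations given $\F_s$ in
$$
V(t,x)\le\wt V(t,Z_t)+xZ_t,\qquad \wt V(t,y\rho_t)\ge V(t,X_t)-y\rho_tX_t ,
$$
and in the second inequality take the supremum over rational $x$. By Lemma 1, $V(t,x)$ is a supermartingale and $\wt V(t,y\rho_t)$ is a submartingale. Their integrability follows from (\ref{weak}) and $\wt V(t,y\rho_t)\le E[\wt U_H(y\rho_T)|\F_t]$.

Thus one-sided limits along rational times exist for rational $x,y$. By convexity and continuity of $\rho$, the limits $V(t\pm,\cdot)$ and $\wt V(t\pm,\cdot)$ exist locally uniformly, and so they are conjugate. For fixed $t$ we have a.s. $V(t+,\cdot)\le V(t,\cdot)$ and $\wt V(t+,\cdot)\ge\wt V(t,\cdot)$. The conjugation preserves order, so these are equalities, and we obtain right-continuous versions. In a continuous filtration a supermartingale can jump only downwards and a submartingale only upwards. Hence $V(t,\cdot)\le V(t-,\cdot)$ and $\wt V(t,\cdot)\ge\wt V(t-,\cdot)$ for all $t$, and again there is equality. This proves continuity, and i) follows from Lemma 1.

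Let $a$ and $b$ be the differences in ii). On $[\tau,T]$ the product $ab$ is a local martingale, and it is nonnegative by i). On the event that it reaches zero we therefore have $a_Tb_T=0$, and then $a_T=b_T=0$ by (\ref{foc}). Since $Z$ and $ZX$ are martingales for both initial capitals, $a$ and $b$ vanish from the first zero of $ab$ onwards. As $a_\tau>0$, this gives ii).

By ii), $V(\tau,\cdot)$ has different supergradients at different rational points. So it is a.s. strictly concave, for each stopping time $\tau$. To get iii), apply this to the first zero (or $T$, if there is none) of $2V(t,\frac{x+x'}2)-V(t,x)-V(t,x')$, for rational $x<x'$. \qed

\medskip
Put $W(t,x)=V(t,x)/\rho_t$. On $[\tau,T]$,
\begin{equation}\label{Qm}
X_t,\quad Z_t/\rho_t,\quad W(t,X_t)\quad\text{are $Q$-local martingales, and}\quad d\la Z/\rho,S\ra=0 .
\end{equation}
The last equality holds because $(Z/\rho)(S-S^\tau)$ is also a $Q$-local martingale.

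Fix $l>0$ and a stopping time $\sigma\le T$ such that $W(t,x)$ is bounded by a constant for $t\le\sigma$, $|x|\le l+2$. Put $\tau_0=0$ and
\begin{equation}\label{tau}
\tau_{k+1}=\sigma\wedge\inf\big\{t\ge\tau_k:\ |X^{\tau_k,x}_t-x|\ge1\ \text{for } x=l+1\text{ or }x=-l-1\big\}.
\end{equation}

{\bf Lemma 2.} Almost surely $\tau_k=\sigma$ for all large $k$.

{\it Proof.} Let $x=\pm(l+1)$, $X=X^{\tau_k,x}$, $Z=Z^{\tau_k,x}$ and
$$
B_k=W(\tau_k,x)+\frac{Z_{\tau_k}}{\rho_{\tau_k}}(X_{\tau_{k+1}}-x)-W(\tau_k,X_{\tau_{k+1}}).
$$
By concavity $B_k\ge c\,1_{\{|X_{\tau_{k+1}}-x|=1\}}$, where
$$
c=\min_{t\le T,\ r=\pm1}\big(2W(t,x+r/2)-W(t,x)-W(t,x+r)\big)>0\quad\text{a.s.}
$$
The processes $X$ and $W(\cdot,X)$ are bounded $Q$-martingales on $[\tau_k,\tau_{k+1}]$, so
$$
E^QB_k=E^Q\big[W(\tau_{k+1},X_{\tau_{k+1}})-W(\tau_k,X_{\tau_{k+1}})\big].
$$
This tends to zero by bounded convergence, because $\tau_{k+1}-\tau_k\to0$ and $W$ is continuous. Hence $Q(\tau_{k+1}<\sigma)\to0$. \qed

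\medskip
For fixed $k$ and dyadic $u\in[0,1]$ we denote by $X^u,Z^u$ the optimal pair starting at time $\tau_k$ from the capital $(2u-1)(l+1)$. On $[\tau_k,\tau_{k+1}]$ we have
\begin{equation}\label{window}
[-l,l]\subset[X^0_t,X^1_t]\subset[-l-2,l+2].
\end{equation}

{\bf Proposition 2.} Almost surely $V(t,\cdot)$ is differentiable for all $t$, and $V'(t,\cdot)$ is a decreasing bijection of $\R$ onto $(0,\infty)$. Its inverse is $I_t(y)=-\wt V'(t,y)$. The fields $V'$ and $I$ are jointly continuous.

{\it Proof.} Let $a_j,b_j\ge0$ be the increments of $X^u$ and $-Z^u$ over $u\in[(j-1)2^{-n},j2^{-n}]$. The sum $\sum_ja_jb_j$ is a nonnegative local martingale on $[\tau_k,T]$, so
$$
E\sum_ja_j(T)b_j(T)\le2^{1-n}(l+1)EZ^0_T\to0 .
$$
By (\ref{foc}) and the uniform continuity of $U'$ on compact sets, $\max_jb_j(T)\to0$ in probability. It also converges in $L^1$, being dominated by $Z^0_T$. The $b_j$ are martingales, so Doob's inequality gives $\sup_{t\ge\tau_k}\max_jb_j(t)\to0$ in probability, and a.s. by monotonicity in $n$.

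Suppose that $V(t,\cdot)$ has a kink in $(X^0_t,X^1_t)$. By Proposition 1 ii), all the paths located at the kink have the same value of $Z^u_t$. So for every $n$ some $b_j(t)$ is at least half the jump of the derivative, a contradiction. By (\ref{window}) and Lemma 2 there is no kink with $t\le\sigma$, $|x|<l$. Here $l$ is arbitrary and $P(\sigma=T)$ can be made arbitrarily close to one. The other assertions follow by convex analysis from strict concavity, joint continuity and the finiteness of $\wt V$. \qed

\section{An estimate for ordered families of orthogonal martingales}

This section and the next do not involve the market. The probability measure is arbitrary, $\F_0$ need not be trivial, and all martingales considered are continuous.

For a continuous semimartingale $\xi$ with finite variation part $D$ put $v(\xi)=E\Var_{[0,T]}D$. If $|\xi|\le K$, It\^o's formula for $\xi^2$ gives
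\begin{equation}\label{qv}
E\la\xi\ra_T\le K^2+2Kv(\xi).
\end{equation}
For a local martingale $R$ let $\mu^R$ be the measure $d\la R\ra\,dP$ on predictable sets.

For $r\in(0,\infty]$ let ${\cal G}_r$ be the class of functions $g$ on $\R$ which vanish outside $(0,r]$, are locally Lipschitz on $(0,\infty)$ and satisfy $|g(s)|\le1$ and $|sg'(s)|\le1$ a.e. Note that $1_{(0,\infty)}\in{\cal G}_\infty$.

\medskip
{\bf Lemma 3.} Let $a_1,\dots,a_q\ge0$ and $\beta_1\le\dots\le\beta_q$ be martingales with $\sum_ja_j\le K$, $|\beta_j|\le K$ and $\la a_i,\beta_j\ra=0$ for all $i,j$. Let $\xi$ be a continuous semimartingale with $|\xi|\le K$ and $v=v(\xi)<\infty$. Let $L$ be a martingale such that
$$
\la\xi-L,L\ra=\la\xi-L,a_j\ra=\la L,\beta_j\ra=0\quad\text{for all }j,
$$
and put $h_j=d\la a_j,L\ra/d\la L\ra$. Then for each $r$ there is a predictable process $\Gamma_r$ such that
$$
\Big|\sum_jg(\xi-\beta_j)h_j\Big|\le\Gamma_r\quad\text{for all }g\in{\cal G}_r,\qquad
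\int\Gamma_r\,d\mu^L\le C(r\wedge1)^{1/4}(1+v)^{1/2}.
$$
The constant $C$ depends only on $K$.

\medskip
The proof sums occupation estimates over dyadic scales, in the spirit of the inequalities of Barlow and Yor \cite{BY} for local times. The motion of the levels $\beta_j$ is handled by a functional which is convex in the ordered positions, that is, displacement convex in the sense of McCann \cite{Mc}.

{\it Proof.} Adding $1/q$ to each $a_j$ and $1$ to $K$, we may assume that $a_j\ge1/q$. Write $\mu=\mu^L$. We have $d\la L\ra\le d\la\xi\ra$ and $d\la L\ra\le d\la\xi-\beta_j\ra$. By (\ref{qv}) the total mass of $\mu$ is at most $C(1+v)$. For $\vps>0$ put $e_\vps(s)=e^{-s/\vps}1_{\{s>0\}}$ and, omitting $t$,
$$
m_\vps(z)=\sum_ja_je_\vps(z-\beta_j),\qquad \bar h_\vps(z)=\sum_jh_je_\vps(z-\beta_j),
$$
$$
{\cal E}_\vps=\frac1\vps\int_{\beta_1}^\infty\frac{\bar h_\vps(z)^2}{m_\vps(z)^{1/2}}\,dz,\qquad
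\Theta=\sup_{\vps>0}\frac1\vps\int m_\vps(\xi)\,d\mu .
$$

{\it Step 1. We show that $\int{\cal E}_\vps d\mu\le C$ for all $\vps$.} On $(0,\infty)^q\times\R^q$ consider the smooth function
$$
F(a,\beta)=\sum_j\int_0^{a_j}(s+r_j)^{1/2}ds,\qquad r_j=\sum_{k<j}a_ke^{(\beta_k-\beta_j)/\vps}.
$$
We have $0\le F\le(\sum_ja_j)^{3/2}$. A sum of exponentials of affine functions is log-convex, and so is its square root. Hence $F$ is convex in $\beta$.

Let the $\beta_j$ be ordered, and put $\beta_{q+1}=\infty$, $r_{q+1}=0$. On $(\beta_j,\beta_{j+1})$ the function $m_\vps$ decays exponentially from $a_j+r_j$ to $r_{j+1}$. Since $r_1=0$,
$$
\frac1\vps\int m_\vps(z)^{3/2}dz=\frac23\sum_j\big((a_j+r_j)^{3/2}-r_{j+1}^{3/2}\big)=F(a,\beta).
$$
Thus for ordered $\beta$ the function $F$ is also convex in $a$, and $\sum_{i,j}F_{a_ia_j}h_ih_j=\frac34{\cal E}_\vps$.

Apply It\^o's formula to $F(a(t),\beta(t))$. There are no mixed terms, since $\la a_i,\beta_j\ra=0$. The second order term in $\beta$ is nonnegative. The matrix $d\la a_i,a_j\ra-h_ih_jd\la L\ra$ is nonnegative definite. Taking expectations we get $\frac38\int{\cal E}_\vps d\mu\le K^{3/2}$.

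{\it Step 2. We bound the sum in terms of $\Theta$.} Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{k\in\mathbb Z}\chi(2^ks)=1$ for $s>0$. Put $\vps_k=2^{1-k}K$. For $g\in{\cal G}_r$ let $g_k(s)=g(s)\chi(s/\vps_k)$. Then $g=\sum_{k\ge0}g_k$ on $(-\infty,2K]$, and $g_k=0$ unless $\vps_k<2r$.

Fix $k$ and write $\vps=\vps_k$. The function $w=g_k'+g_k/\vps$ is supported in $[0,2\vps]$, satisfies $|w|\le C/\vps$, and $g_k=e_\vps*w$. Therefore
$$
\sum_jg_k(\xi-\beta_j)h_j=\int_0^{2\vps}w(s)\bar h_\vps(\xi-s)\,ds .
$$
For $0\le s\le2\vps$ we have $m_\vps(\xi-s)\le e^2m_\vps(\xi)$. By the Cauchy--Schwarz inequality the last integral is at most $Cm_\vps(\xi)^{1/4}{\cal E}_\vps^{1/2}$ in absolute value. So we can take
$$
\Gamma_r=C\sum_{k\ge0:\ \vps_k<2r}m_{\vps_k}(\xi)^{1/4}{\cal E}_{\vps_k}^{1/2}.
$$
Step 1 and H\"older's inequality with exponents $4,2,4$ give
\begin{equation}\label{Gam}
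\int\Gamma_rd\mu\le C\sum_{k\ge0:\ \vps_k<2r}(\vps_k\Theta)^{1/4}(1+v)^{1/4}\le C(r\wedge1)^{1/4}\Theta^{1/4}(1+v)^{1/4}.
\end{equation}

{\it Step 3. We show that $\Theta\le C(1+v)$.} Let $\psi(s)=s-\vps(1-e^{-s/\vps})$ for $s>0$ and $\psi(s)=0$ for $s\le0$. Then $0\le\psi(s)\le s^+$, $\psi'\in{\cal G}_\infty$ and $\psi''=e_\vps/\vps$. It\^o's formula for $\psi(\xi-\beta_j)$ shows that $\vps^{-1}\int e_\vps(\xi-\beta_j)d\mu\le4K+2v$ for each $j$. Hence $\Theta$ is finite.

To get a bound independent of $q$, apply It\^o's formula to $\sum_ja_j\psi(\xi-\beta_j)$, which takes values in $[0,2K^2]$. If $D$ is the finite variation part of $\xi$, the finite variation part of this sum has the differential
$$
\sum_ja_j\psi'(\xi-\beta_j)\,dD+\sum_j\psi'(\xi-\beta_j)h_j\,d\la L\ra+\frac1{2\vps}\sum_ja_je_\vps(\xi-\beta_j)\,d\la\xi-\beta_j\ra .
$$
The martingale part is square integrable. Taking expectations and using (\ref{Gam}), we obtain
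$$
\tfrac12\Theta\le2K^2+Kv+C\Theta^{1/4}(1+v)^{1/4}.
$$
Since $\Theta<\infty$, it follows that $\Theta\le C(1+v)$. Substitution in (\ref{Gam}) completes the proof. \qed

\medskip
We also need a known fact on limits of semimartingales (cf.\ Barlow and Protter \cite{BP}).

\medskip
{\bf Lemma 4.} Let $\eta^n$ be uniformly bounded continuous semimartingales with $\sup_nv(\eta^n)<\infty$, converging to $\eta$ uniformly in probability. Then $\eta$ is a continuous semimartingale and $\la\eta^n-\eta\ra_T\to0$ in probability.

{\it Proof.} For any partition, $E\sum_i|E[\eta^n_{t_{i+1}}-\eta^n_{t_i}|\F_{t_i}]|\le v(\eta^n)$. Passing to the limit we see that $\eta$ is a quasimartingale, hence a semimartingale with $v(\eta)<\infty$. For $\theta=\eta^n-\eta$ we have $\la\theta\ra_T\le\theta_T^2-2\int_0^T\theta\,d\theta$. This tends to zero in probability, since $\sup_t|\theta_t|$ does, while $v(\theta)$ and, by (\ref{qv}), $E\la\theta\ra_T$ stay bounded. \qed

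\section{A change of variables formula for convex fields}

Let $f(t,x)$ be an adapted random field, with $x$ in an open interval. We assume that $f(t,\cdot)$ is strictly convex and differentiable, and that $f$ and $f'$ are jointly continuous.

Given processes $\beta^u$ with values in this interval, indexed by dyadic $u\in[0,1]$, put $\alpha^u_t=f'(t,\beta^u_t)$ and $\gamma^u_t=f(t,\beta^u_t)$. For fixed $n$ the lower index $j$ stands for $u=j2^{-n}$, and
$$
a_j=\alpha_j-\alpha_{j-1},\qquad b_j=\beta_j-\beta_{j-1},\qquad \Delta^n=\sum_{j=1}^{2^n}a_jb_j .
$$

{\bf Definition.} The family $(\beta^u)$ is a {\it martingale chart} for $f$ if

1) $\alpha^u,\beta^u,\gamma^u$ are martingales bounded by a common constant $K$, and $\beta^u$ is nondecreasing in $u$;

2) there is a stable subspace ${\cal S}$ of square integrable martingales which contains all $\alpha^u-\alpha^u_0$ and is orthogonal to all $\beta^u$;

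3) $2^n\Delta^n_0$ is bounded by a constant independent of $n$.

\medskip
Fix such a chart. We call $[\beta^0_t,\beta^1_t]$ its window. The process $\Delta^n$ is a nonnegative martingale and decreases in $n$, so $\sup_t\Delta^n_t\to0$ a.s. Strict convexity and compactness then give
\begin{equation}\label{mesh}
\sup_t\max_j\,(a_j(t)+b_j(t))\to0\quad\text{a.s.}
\end{equation}
We approximate $f$ by
$$
f_n(t,x)=\gamma_0+\alpha_0(x-\beta_0)+\sum_{j\ge1}a_j(x-\beta_j)^+ ,
$$
where $\alpha_j,\beta_j,\gamma_j,a_j$ are taken at time $t$. On $(\beta_{j-1},\beta_j)$ we have $0\le f'-f_n'\le a_j$. Therefore
\begin{equation}\label{err}
0\le f-f_n\le\Delta^n\quad\text{on the window.}
\end{equation}

Let $\xi$ be a bounded continuous semimartingale with $v(\xi)<\infty$, not necessarily in the window. Let $L$ be the projection of its martingale part on ${\cal S}$, and let $i=i(t)$ be the number of $j\ge1$ with $\beta_j(t)<\xi_t$. Tanaka's formula and integration by parts give
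\begin{equation}\label{tan}
df_n(t,\xi_t)=\alpha_i\,d\xi+dN^n+\kappa_n(t,\xi_t)\,d\la L\ra+d\Lambda^n,
\end{equation}
where
\begin{align*}
dN^n&=d\gamma_0-\alpha_0d\beta_0+(\xi-\beta_0)d\alpha_0+\sum_{1\le j\le i}\big((\xi-\beta_j)da_j-a_jd\beta_j\big),\\
\kappa_n(t,x)&=\frac{d\la\alpha_0,L\ra}{d\la L\ra}+\sum_{j\ge1}1_{\{\beta_j<x\}}\frac{d\la a_j,L\ra}{d\la L\ra},\qquad
d\Lambda^n=\frac12\sum_{j\ge1}a_j\,d\ell^j ,
\end{align*}
and $\ell^j$ is the local time of $\xi-\beta_j$ at zero. By Lemma 3 with $g=1_{(0,\infty)}$, and by the Kunita--Watanabe inequality for the term with $\alpha_0$,
\begin{equation}\label{key}
\int|\kappa_n(t,\xi_t)|\,d\mu^L\le C(1+v(\xi))^{1/2}.
\end{equation}
Here $C$ depends only on $K$ and on the bound for $|\xi|$.

\medskip
{\bf Proposition 3.} Let $\xi$ be a continuous adapted process with values in the window, and let $\eta_t=f(t,\xi_t)$.

i) If $\xi$ is a semimartingale with $v(\xi)<\infty$, then $\eta$ is a semimartingale and $\la f_n(\cdot,\xi)-\eta\ra_T\to0$ in probability.

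ii) If $\alpha^u\le-1/K$ for all $u$ and $\eta$ is a semimartingale with $v(\eta)<\infty$, then $\xi$ is a semimartingale.

{\it Proof.} i) The processes $f_n(\cdot,\xi)$ are uniformly bounded, and the martingale terms in (\ref{tan}) are square integrable. Taking expectations in (\ref{tan}) and using (\ref{key}), we get $E\Lambda^n_T\le C(1+v(\xi))$. So $v(f_n(\cdot,\xi))$ is bounded in $n$. It remains to apply (\ref{err}) and Lemma 4.

ii) The slopes of $f_n$ are at most $-1/K$, so the equation $f_n(t,\xi^n_t)=\eta_t$ defines a process $\xi^n$. By (\ref{err}), $|\xi^n-\xi|\le K\Delta^n$. Thus the $\xi^n$ are uniformly bounded and converge uniformly to $\xi$.

We can write $f_n(t,x)=\max_j(\alpha_jx-c_j)$, where $c_j=\alpha_0\beta_0-\gamma_0+\sum_{1\le k\le j}a_k\beta_k$ are bounded martingales. Hence $\xi^n=\max_j(\eta+c_j)/\alpha_j$. By the It\^o and Tanaka formulas, $\xi^n$ is a semimartingale and $v_n=v(\xi^n)$ is finite.

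Apply (\ref{tan}) to $\xi^n$, with the corresponding $L$, $i$, $\kappa_n$ and $\Lambda^n$. Let $D^n$ and $D^\eta$ be the finite variation parts of $\xi^n$ and $\eta$. Then
$$
D^n=B^n+\int\frac{d\Lambda^n}{|\alpha_i|},\qquad B^n=\int\frac{dD^\eta-\kappa_n(t,\xi^n_t)\,d\la L\ra}{\alpha_i}.
$$
The process $D^n-B^n$ is increasing, and $|ED^n_T|=|E(\xi^n_T-\xi^n_0)|\le C$. So by (\ref{key})
$$
v_n\le C+2E\Var B^n\le C(1+v(\eta))+C(1+v_n)^{1/2}.
$$
Therefore $\sup_nv_n<\infty$, and Lemma 4 applies. \qed

\medskip
For $\xi$ as in Proposition 3 i), let $N$ be the martingale part of $f(t,\xi_t)-\int_0^tf'(s,\xi_s)d\xi_s$. By (\ref{mesh}), $\alpha_i\to f'(t,\xi_t)$ uniformly in $t$. Hence
\begin{equation}\label{Nn}
\la N^n-N\ra_T\to0\quad\text{in probability.}
\end{equation}

{\bf Proposition 4.} For every local martingale $R$ there is a predictable field $\varphi_f^R(t,x)$, continuous in $x$ on the window, such that for every $\xi$ as in Proposition 3 i)
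\begin{equation}\label{NR}
\la N,R\ra_t=\int_0^t\varphi^R_f(s,\xi_s)\,d\la R\ra_s .
\end{equation}

{\it Proof.} By stopping we may assume that $\mu^R$ is finite. For a semimartingale $\eta$ write $\dot\eta=d\la\eta,R\ra/d\la R\ra$, so that $\dot\eta^2d\la R\ra\le d\la\eta\ra$. Put $\varphi^u=\dot\gamma^u-\alpha^u\dot\beta^u$. The process $\delta_j=\gamma_j-\gamma_{j-1}-\alpha_{j-1}b_j$ is a martingale with $0\le\delta_j\le a_jb_j$, and the product rule gives
\begin{equation}\label{inc}
\varphi_j-\varphi_{j-1}=\dot\delta_j+b_j\dot\alpha_{j-1}-a_j\dot\beta_j .
\end{equation}

First we show that
\begin{equation}\label{del}
\sum_j|\dot\delta_j|\to0\quad\text{in $\mu^R$-measure as } n\to\infty .
\end{equation}
Let $c_j=\delta_j+4^{-n}$. By the Cauchy--Schwarz inequality, used twice,
$$
\Big(\sum_j|\dot\delta_j|\Big)^2\le(2^n\Delta^n+1)^{1/2}\sum_jc_j^{-1/2}\dot\delta_j^2 .
$$
By 3) and Doob's inequality, $\sup_t2^n\Delta^n_t$ is bounded in probability. By It\^o's formula for $c_j^{3/2}$, the $\mu^R$-integral of the last sum is at most $\frac83E(\Delta^n_T+2^{-n})^{3/2}$, which tends to zero. This proves (\ref{del}).

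If $b\ge0$ and $c$ are bounded orthogonal martingales, It\^o's formula gives
\begin{equation}\label{bc}
E\int_0^Tb\,d\la c\ra\le Eb_Tc_T^2 .
\end{equation}
Hence the processes $G_n=\sum_j(a_j\dot\beta_j^2+b_j\dot\alpha_{j-1}^2)$ are bounded in $L^1(\mu^R)$. Take a subsequence along which (\ref{del}) holds a.e., and let $G$ be the lower limit of $G_n$ along it. By Fatou's lemma $G<\infty$ a.e. Summing (\ref{inc}) we obtain, $\mu^R$-a.e. and for all dyadic $u<w$,
$$
|\varphi^w-\varphi^u|^2\le G\,\big(\beta^w-\beta^u+f'(t,\beta^w)-f'(t,\beta^u)\big).
$$
By (\ref{mesh}) the points $\beta^u_t$ are dense in the window. So the map $\beta^u_t\mapsto\varphi^u_t$ is well defined and extends to a continuous function $\varphi^R_f(t,\cdot)$. On the exceptional set we put $\varphi^R_f=0$.

Finally, summation by parts and (\ref{inc}) give
$$
\dot N^n=\varphi^R_f(t,\beta_i)-\sum_{1\le j\le i}\dot\delta_j+(\xi-\beta_i)\dot\alpha_i .
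$$
Since $0\le\xi-\beta_i\le b_{i+1}$, the square of the last term is at most $G_n\max_jb_j$. By (\ref{mesh}) and (\ref{del}), $\dot N^n\to\varphi_f^R(t,\xi_t)$ in measure. Together with (\ref{Nn}) this proves (\ref{NR}). \qed

\medskip
{\bf Proposition 5.} Let $\xi$ be as in Proposition 3 i), and let $L$ be the projection of its martingale part on ${\cal S}$. Then $\mu^L$-a.e. the function $\varphi^L_f(t,\cdot)$ is differentiable at $\xi_t$, the derivative is $\mu^L$-integrable, and
\begin{equation}\label{IV}
df(t,\xi_t)=f'(t,\xi_t)\,d\xi_t+dN_t+(\varphi_f^L)'(t,\xi_t)\,d\la L\ra_t+d\Lambda_t .
\end{equation}
Here $\Lambda$ is a continuous increasing process, and $\Lambda^n\to\Lambda$ uniformly in probability.

{\it Proof.} Take $R=L$ in the preceding proof and write $\mu=\mu^L$. Then $\dot\beta^u=0$, and $\kappa_n(t,x)=\dot\alpha_{j-1}$ for $x\in(\beta_{j-1},\beta_j]$.

Let $m>n$. The difference $\kappa_m-\kappa_n$ vanishes outside the window. On a cell of level $m$ lying in the $j$-th cell of level $n$ it equals $\dot c$, where $c$ is a difference of two of the $\alpha^u$ and $0\le c\le a_j$. Applying (\ref{bc}) to each cell, we get
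$$
\iint(\kappa_m-\kappa_n)^2dx\,d\mu\le2K\,E\Delta^n_T\to0 .
$$
So there is a field $\kappa$ with $\kappa_n-\kappa\to0$ in $L^2(dx\,d\mu)$. By (\ref{inc}) and (\ref{del}), $\varphi^w-\varphi^u=\int_{\beta^u}^{\beta^w}\kappa\,dx$ for all $u<w$. Thus $\varphi^L_f(t,\cdot)$ is a primitive of $\kappa(t,\cdot)$ on the window, $\mu$-a.e.

For $\vps\ne0$ let $\bar\kappa_{n,\vps}$ and $\bar\kappa_\vps$ be the averages of $\kappa_n(t,\cdot)$ and $\kappa(t,\cdot)$ between $\xi_t$ and $\xi_t+\vps$. Since $d\la L\ra\le d\la\xi-\beta^u\ra$, we have $\mu(\xi=\beta^u)=0$ for each $u$. Put $g(s)=(1-s/|\vps|)^+1_{\{s>0\}}$, which belongs to ${\cal G}_{|\vps|}$. Then $\mu$-a.e.
$$
\bar\kappa_{n,\vps}-\kappa_n(t,\xi_t)=
\begin{cases}-\sum_jg(\xi-\beta_j)\dot a_j,&\vps<0,\\ \phantom{-}\sum_jg(\beta_j-\xi)\dot a_j,&\vps>0.\end{cases}
$$
Apply Lemma 3, in the second case to $-\xi$, $-L$ and the $-\beta_j$ in reverse order. We obtain
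\begin{equation}\label{max}
\int\sup_{0<|\vps|\le r}|\bar\kappa_{n,\vps}-\kappa_n(t,\xi_t)|\,d\mu\le Cr^{1/4},
\end{equation}
with $C$ independent of $n$ and $r$. Along a subsequence, $\kappa_n-\kappa\to0$ in $L^2(dx)$ for $\mu$-a.e. $(t,\omega)$. So Fatou's lemma gives
$$
\int\sup_{0<|\vps|,|\vps'|\le r}|\bar\kappa_\vps-\bar\kappa_{\vps'}|\,d\mu\le2Cr^{1/4}.
$$
Hence $\bar\kappa_\vps$ converges as $\vps\to0$, both $\mu$-a.e. and in $L^1(\mu)$. The point $\xi_t$ is $\mu$-a.e. interior to the window, so the limit is $(\varphi_f^L)'(t,\xi_t)$. Using (\ref{max}) again, we see that $\kappa_n(t,\xi_t)$ converges to the same limit in $L^1(\mu)$.

In the integrated form of (\ref{tan}) all terms other than $\Lambda^n$ now converge uniformly in probability. Therefore $\Lambda^n$ converges too, and (\ref{IV}) follows. \qed

\section{Decompositions of the primal and dual value functions along semimartingales}

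We return to the setting of the Introduction.

\medskip
{\bf Theorem 1.} Let the filtration be continuous, let $U$ and $H$ be as in the Introduction, and let Assumption 1 hold.

a) A continuous adapted process $\xi$ is a semimartingale if and only if $V(t,\xi_t)$ is a semimartingale.

b) For every strictly positive continuous semimartingale $Y$, the process $\wt V(t,Y_t)$ is a semimartingale.

{\it Proof.} We work under $Q$ with the conjugate convex fields
$$
f(t,x)=-W(t,x),\qquad f^*(t,z)=\sup_x(zx-f(t,x))=\frac{\wt V(t,-z\rho_t)}{\rho_t},\quad z<0 .
$$
By Propositions 1 and 2 both satisfy the standing conditions of Section 4. Given $l$ and $K\ge l+2$, let $\sigma$ be a stopping time such that
$$
|W(t,x)|\le K,\qquad 1/K\le W'(t,x)\le K\qquad\text{for }t\le\sigma,\ |x|\le l+2 .
$$
Define $\tau_k$ by (\ref{tau}). We apply Section 4 on $[\tau_k,\tau_{k+1}]$, that is, in the filtration $\F_{(\tau_k+t)\wedge\tau_{k+1}}$.

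Put $\beta^u=X^u$. Then $\alpha^u=-Z^u/\rho$ and $\gamma^u=-W(\cdot,X^u)$. By Proposition 1, (\ref{Qm}) and (\ref{window}), this is a martingale chart for $f$, where ${\cal S}$ consists of the martingales orthogonal to $S$. Condition 3) holds because $b_j=2^{1-n}(l+1)$ at time $\tau_k$. The window contains $[-l,l]$, and $\alpha^u\le-1/K$.

The family $(\alpha^u)$ is in turn a martingale chart for $f^*$, with a larger constant. Its slopes are $\beta^u$, its values $\alpha^u\beta^u-\gamma^u$ are martingales by orthogonality, and its stable subspace consists of the stochastic integrals of $S$. The process $z_t=-Y_t/\rho_t$ lies in its window as long as $|I_t(Y_t)|\le l$.

All the processes involved are continuous. So we can choose $l$, $K$ and $\sigma$, with $Q(\sigma=T)$ arbitrarily close to one, so that $|\xi|\le l$ (respectively $|I(Y)|\le l$) on $[0,\sigma]$. We can also arrange that the given semimartingale $\xi$, $f(\cdot,\xi)$ or $z$ has a finite variation part whose variation on $[0,\sigma]$ is bounded. Proposition 3 then shows that $f(\cdot,\xi)$, $\xi$ or $f^*(\cdot,z)$, respectively, is a semimartingale on each $[\tau_k,\tau_{k+1}]$. By Lemma 2 it is a semimartingale on $[0,\sigma]$, and hence on $[0,T]$. It remains to note that $V(t,\xi_t)=-\rho_tf(t,\xi_t)$, $\wt V(t,Y_t)=\rho_tf^*(t,z_t)$ and $Q\sim P$. \qed

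\medskip
For a continuous semimartingale $\xi$ we write its martingale part under $P$ as $\xi^\parallel+\xi^\bot$, where $\xi^\parallel$ is a stochastic integral of $M$ and $\xi^\bot$ is orthogonal to $M$.

\medskip
{\bf Theorem 2.} Under the conditions of Theorem 1, for each local martingale $R$ there is a predictable field $\varphi^R(t,x)$, continuous in $x$, such that $d\la V(\cdot,x),R\ra=\varphi^R(t,x)\,d\la R\ra$ for every $x$. Moreover, the following formulas hold.

a) For every continuous semimartingale $\xi$,
\begin{equation}\label{IVp}
dV(t,\xi_t)=V'(t,\xi_t)\big(d\xi_t-d\la\lambda\cdot M,\xi\ra_t\big)+dN_t+(\varphi^{\xi^\bot})'(t,\xi_t)\,d\la\xi^\bot\ra_t-d\Lambda_t ,
\end{equation}
where $N$ is a local martingale with $d\la N,R\ra=\varphi^R(t,\xi_t)\,d\la R\ra$ for all $R$.

b) For a strictly positive continuous semimartingale $Y$ put $\wh Y=Y^\parallel+\int Y\,d(\lambda\cdot M)$ and
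$$
\Phi(t,y)=\varphi^{\wh Y}(t,I_t(y))+V(t,I_t(y))\frac{d\la\lambda\cdot M,\wh Y\ra_t}{d\la\wh Y\ra_t}.
$$
Then
\begin{equation}\label{IVd}
d\wt V(t,Y_t)=\wt V'(t,Y_t)\,dY_t+d\wt N_t+\Phi'(t,Y_t)\,d\la\wh Y\ra_t+d\wt\Lambda_t ,
\end{equation}
where $\wt N$ is a local martingale with $d\la\wt N,R\ra=\varphi^R(t,I_t(Y_t))\,d\la R\ra$ for all $R$.

The processes $\Lambda$ and $\wt\Lambda$ are continuous and increasing. The derivatives $(\varphi^{\xi^\bot})'(t,\xi_t)$ and $\Phi'(t,Y_t)$ exist $\mu^{\xi^\bot}$-a.e. and $\mu^{\wh Y}$-a.e., respectively, and their integrals in (\ref{IVp}) and (\ref{IVd}) converge absolutely a.s.

{\it Proof.} We use the charts and the localization from the proof of Theorem 1. Brackets are the same under $P$ and $Q$, so in Proposition 4 we may replace $R$ by its martingale part under $Q$.

Choose versions of $\varphi^R(t,x)$ for rational $x$. Apply Proposition 4 to constant processes and use $V=-\rho f$. On $[\tau_k,\tau_{k+1}]$, $\mu^R$-a.e. and for rational $|x|\le l$, we get
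\begin{equation}\label{phi}
\varphi^R(t,x)=-\rho_t\varphi^R_f(t,x)+W(t,x)\frac{d\la\rho,R\ra_t}{d\la R\ra_t}.
\end{equation}
So outside a predictable $\mu^R$-null set, on which we put $\varphi^R=0$, the function $\varphi^R(t,\cdot)$ extends continuously to $\R$. Then (\ref{phi}) holds for all $|x|\le l$, and the first assertion follows.

For the conjugate chart, the quantity $\varphi^u$ from the proof of Proposition 4 is replaced by
$$
\frac{d\la\alpha^u\beta^u-\gamma^u,R\ra}{d\la R\ra}-\beta^u\dot\alpha^u=\alpha^u\dot\beta^u-\dot\gamma^u=-\varphi^u .
$$
By continuity, on the window we have
\begin{equation}\label{conj}
\varphi^R_{f^*}(t,f'(t,x))=-\varphi^R_f(t,x).
\end{equation}

a) We may assume $|\xi|<l$ on $[0,\sigma]$. Write (\ref{IV}) under $Q$ and denote its terms by $N^f$, $\Lambda^f$. The martingale $L$ differs from $\xi^\bot$ by a process of finite variation. Integration by parts in $V=-\rho f$ gives
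$$
dV(t,\xi_t)=V'd\xi+W'd\la\rho,\xi\ra+dN-\rho\,(\varphi^L_f)'d\la\xi^\bot\ra-\rho\,d\Lambda^f ,
$$
where the fields are evaluated at $(t,\xi_t)$ and $dN=W\,d\rho-\rho\,dN^f-d\la\rho,N^f\ra$. By Girsanov's theorem $N$ is a $P$-local martingale. Its brackets are given by (\ref{NR}) and (\ref{phi}).

By (\ref{phi}) and Proposition 5, $\varphi^{\xi^\bot}(t,\cdot)$ is differentiable at $\xi_t$, $\mu^{\xi^\bot}$-a.e., and
$$
(\varphi^{\xi^\bot})'d\la\xi^\bot\ra=-\rho\,(\varphi^L_f)'d\la\xi^\bot\ra+W'd\la\rho,\xi^\bot\ra .
$$
By (\ref{rho}), $W'd\la\rho,\xi^\parallel\ra=-V'd\la\lambda\cdot M,\xi\ra$. This proves (\ref{IVp}) with $d\Lambda=\rho\,d\Lambda^f$.

b) We may assume $|I(Y)|<l$ on $[0,\sigma]$. Write (\ref{IV}) for $f^*$ and $z=-Y/\rho$, and denote its terms by $N^*$, $\Lambda^*$. By (\ref{rho}), $dL=-\rho^{-1}d\wh Y$ up to a process of finite variation. Hence $\varphi^L_{f^*}=-\rho\,\varphi^{\wh Y}_{f^*}$. For $y$ near $Y_t$, the relations (\ref{rho}), (\ref{phi}) and (\ref{conj}) now give
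$$
\varphi^L_{f^*}(t,-y/\rho_t)=-\Phi(t,y).
$$
So $\Phi(t,\cdot)$ is differentiable at $Y_t$, $\mu^{\wh Y}$-a.e., and $\rho\,(\varphi^L_{f^*})'(t,z_t)\,d\la L\ra=\Phi'(t,Y_t)\,d\la\wh Y\ra$.

With $I=I_t(Y_t)$ we have
$$
(f^*)'(t,z_t)=I,\qquad f^*(t,z_t)-z_tI=W(t,I),\qquad \rho\,dz+d\la\rho,z\ra=-dY-z\,d\rho .
$$
Integration by parts in $\wt V(t,Y_t)=\rho_tf^*(t,z_t)$ therefore gives (\ref{IVd}), with $d\wt\Lambda=\rho\,d\Lambda^*$ and $d\wt N=W(t,I)\,d\rho+\rho\,dN^*+d\la\rho,N^*\ra$. Again $\wt N$ is a $P$-local martingale, and its brackets follow from (\ref{NR}), (\ref{phi}) and (\ref{conj}).

By uniqueness of the semimartingale decomposition, the formulas obtained on the different intervals fit together on $[0,T]$. \qed

\medskip
{\bf Remark.} Theorem 1 is not a consequence of concavity and the supermartingale property alone. This can be seen from the construction of separately convex functions with a prescribed trace on the diagonal (see Tartar \cite{T}, Kurka and Pokorn\'y \cite{KP}).

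Let $g(x)=\sum_{k\ge1}8^{-k}\sin(4^kx)$. Its derivative is a Weierstrass function, which is $\frac12$-H\"older and nowhere differentiable. So $g(x)\ge g(u)+g'(u)(x-u)-c|x-u|^{3/2}$ for some $c$, and $g$ is not a difference of convex functions. The $C^1$ function $\Psi(w,x)=3|w-x|^{3/2}-(w^2+x^2)^{3/4}$ is convex in each variable, since off the diagonal its pure second derivatives are at least $\frac94|w-x|^{-1/2}-\frac32(w^2+x^2)^{-1/4}>0$. Hence
$$
G(w,x)=\sup_u\big(g(u)+g'(u)(x-u)+c\Psi(w-u,x-u)\big)
$$
is convex in each variable, and $0\le G(w,x)-g(x)\le3c|w-x|^{3/2}$.

For a Brownian motion $B$, the field $-G(B_t,x)$ is concave in $x$ and a continuous supermartingale for every $x$. But a function of $B$ is a semimartingale only if the function is a difference of convex functions \cite{CJPS}. So $G(B_t,B_t)=g(B_t)$ fails to be a semimartingale on some finite interval.

\section{The dual value process and the indifference price}

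We first check that the decomposition of $\wt V(\cdot,y)$ cannot be obtained from the Doob--Meyer theorem. Let $H=0$ and $P\notin{\cal M}^e$. For $y=V'(0,x)$ the variable $Z_T=Z^{0,x}_T$ has mean $y$ and is not constant. By Jensen's inequality
$$
\wt V(0,y)=E\wt U(Z_T)>\wt U(y)=\wt V(T,y).
$$
So $\wt V(\cdot,y)$ is not a submartingale for any $y>0$.

It need not be a supermartingale either. Let $T=2$, let the filtration be generated by independent Brownian motions $B$ and $B^\bot$, and take
$$
dS=dB+\lambda\,dt,\qquad\lambda_t=1_{\{t>1\}}1_{\{B^\bot_1>0\}},\qquad U(x)=-e^{-x}.
$$
For $t\le1$ the optimal strategy is $\pi=\lambda$, and $V(t,x)=-e^{-x}G_t$ with $G_t=E[e^{-\lambda_2^2/2}|\F_t]$. Hence $\wt V(t,y)=y\ln y-y-y\ln G_t$ and $E\wt V(1,y)>\wt V(0,y)$.

To compare with \cite{MT16} we state the next result for one risky asset, and write $\varphi=\varphi^M$.

\medskip
{\bf Corollary 1.} Let $d=1$ and let the conditions of Theorem 1 hold. For every $y>0$ the process $\wt V(\cdot,y)$ is a continuous semimartingale, and for every local martingale $R$
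\begin{equation}\label{rel}
\frac{d\la\wt V(\cdot,y),R\ra_t}{d\la R\ra_t}=\varphi^R\big(t,-\wt V'(t,y)\big)\qquad\mu^R\text{-a.e.}
\end{equation}
Its finite variation part is
\begin{equation}\label{At}
\wt A(t,y)=y\int_0^t\lambda_s\,\partial_y\big[\varphi(s,I_s(y))+\lambda_sV(s,I_s(y))\big]d\la M\ra_s+\wt\Lambda_t(y).
\end{equation}
Here $\wt\Lambda(y)$ is continuous and increasing, and the derivative exists $\mu^M$-a.e. on $\{\lambda\ne0\}$.

{\it Proof.} Take $Y=y$ in Theorem 2 b). Then $\wh Y=y\lambda\cdot M$, and on $\{\lambda\ne0\}$ we have
$$
\Phi(t,\cdot)=\frac{\varphi(t,I_t(\cdot))+\lambda_tV(t,I_t(\cdot))}{y\lambda_t}.
$$
Now (\ref{IVd}) gives both assertions. \qed

\medskip
For $R=M$ and for $R$ orthogonal to $M$, (\ref{rel}) gives the two relations between martingale coefficients in \cite[Theorem 2]{MT16}. Under the hypotheses of that theorem, let $\wt\varphi$ and $\wt\varphi_\bot$ be the coefficients of $\wt V$ with respect to $M$ and $M^\bot$. Then the derivative in (\ref{At}) is $\wt\varphi'-y\lambda\wt V''$, and the dual backward equation of \cite{MT16} corresponds to
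$$
d\wt\Lambda(y)=\frac12y^2\lambda^2\wt V''d\la M\ra+\frac{(\wt\varphi_\bot')^2}{2\wt V''}\,d\la M^\bot\ra .
$$

Finally, let $d$ be arbitrary again, and indicate the endowment by a lower index in $V$ and $\varphi^R$. For an investor with wealth $\xi_t$ at time $t$, the buyer's indifference price $p_t$ of the claim $H$ is defined by
\begin{equation}\label{price}
V_H(t,\xi_t-p_t)=V_0(t,\xi_t).
\end{equation}

{\bf Corollary 2.} Let the conditions of Theorem 1 hold, and let $\xi$ be a continuous semimartingale, for instance a constant or a wealth process. Then $p$ is a bounded continuous semimartingale, and for every local martingale $R$
$$
d\la p,R\ra=\Big(1-\frac{V_0'(t,\xi_t)}{V_H'(t,\xi_t-p_t)}\Big)d\la\xi,R\ra+\frac{\varphi_H^R(t,\xi_t-p_t)-\varphi^R_0(t,\xi_t)}{V_H'(t,\xi_t-p_t)}\,d\la R\ra .
$$

{\it Proof.} We have $V_0(t,x-\|H\|_\infty)\le V_H(t,x)\le V_0(t,x+\|H\|_\infty)$, and both fields are jointly continuous and strictly increasing in $x$. So (\ref{price}) defines a continuous adapted process with $|p|\le\|H\|_\infty$. The right-hand side of (\ref{price}) is a semimartingale by Theorem 1 a) for $V_0$. The converse implication of Theorem 1 a) for $V_H$ then shows that $\xi-p$ is a semimartingale. The formula follows by applying (\ref{IVp}) to both sides of (\ref{price}) and taking brackets with $R$. \qed

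\end{document}
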